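# The efficiency bound for estimating the marginal expected shortfall

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Einmahl, de Haan and Zhou estimated the marginal expected shortfall (MES) of $X$ given $Y$, at a level $p=O(1/n)$, from the $k_1+1$ largest values of $X$ and the $k$ pairs with the largest $Y$. We find in closed form the smallest asymptotic variance, in the local minimax sense, that these data permit, and we construct an estimator that attains it. We assume independent and identically distributed pairs, an extreme value index $\gamma\in(0,\frac12)$ for $X$, polynomial second-order conditions, polynomial growth of $k$, and either $k=o(k_1)$ or $k_1=\lceil ck\rceil$. The distribution of $Y$ is only assumed continuous, and the tail copula $R$ need not be smooth. When the extrapolation error is negligible, the efficiency of the original estimator is below $(1-2\gamma)/(1-\gamma)^2$ for every $R$, and this constant is sharp. For its authors' first Cauchy example the efficiency is then about 4%. When $k_1=\lceil ck\rceil$, the original estimator is efficient if and only if $R(c,1)=1$.

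*Keywords*: Concomitants; Convolution theorem; Extreme values; Semiparametric efficiency

## 1. Introduction

Let $X$ be the loss of a financial institution and $Y$ the loss of the market. The MES $\theta_p$ is the mean of $X$ given that $Y$ exceeds its $(1-p)$th quantile. For a sample of size $n$, let $X_{[i]}$ be the value of $X$ that accompanies the $i$th largest $Y$. Cai *et al.* (2015) proposed

$$\hat\theta_p=d_n^{\hat\gamma}\,\frac1k\sum_{i=1}^kX_{[i]}^+,\qquad d_n=\frac{k}{np},$$

where $\hat\gamma$ is the Hill estimator with threshold $X_{n-k_1,n}$, and proved its asymptotic normality. Their model is asymmetric: $X$ has a Pareto-type tail, whereas $Y$ may be subjected to any continuous, strictly increasing transformation.

In this paper we determine how far the asymptotic variance in their theorem can be lowered by any estimator that uses the same data. After a change of scale, a large value of $X$ that is not accompanied by a large $Y$ is a right-censored observation of the dependence between them. This gives a variance of Kaplan–Meier type. The unknown distribution of $Y$ is an infinite dimensional nuisance parameter, but we show that it adds a single explicit term to that variance.

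Later work has extended MES estimation to asymptotic independence (Cai and Musta, 2020) and to time series (Davison *et al.*, 2023; Hoga, 2023). Padoan *et al.* (2023) gave an estimator that outperforms $\hat\theta_p$ in simulations, under the stronger assumption of multivariate regular variation. These papers study particular estimators, and we know of no published lower bound on the asymptotic variance. Such bounds exist for the univariate extreme value index (Falk, 1995; Beirlant *et al.*, 2006). For tail dependence, Drees and Huang (1998) found the optimal rate, and Einmahl and Segers (2009) used moment constraints to improve the empirical spectral measure.

Several of our tools are borrowed. The hazard operator is that of Ritov and Wellner (1988) and Efron and Johnstone (1990). Correcting an extreme value estimator by a correlated statistic with known mean appears in Ahmed and Einmahl (2019). Reaching an information bound through a growing number of moment conditions goes back to Chamberlain (1987) and Newey (1988).

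Section 2 gives the bound and the efficient estimator. Section 3 compares the bound with the variance of $\hat\theta_p$. Proofs are in Appendix A.

## 2. Main results

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with distribution $F$ and continuous margins $F_1,F_2$. Put $U=1-F_1(X)$, $V=1-F_2(Y)$ and $Q(u)=F_1^{\leftarrow}(1-u)$. The target is

$$\theta_p=E(X^+\mid V\le p),$$

which is the MES when $X>0$; for real $X$ see remark 1. Let $R(x,y)=\lim_{t\to\infty}tP(U\le x/t,V\le y/t)$. We assume that the following conditions hold with constants $\gamma\in(0,\frac12)$, $\beta>\gamma$, $\tau,\rho<0$ and $A,M>0$.

(a) $|P(U\le u,V\le v)-R(u,v)|\le Mv^{1-\tau}\{(u/v)^\beta\wedge1\}$ for $u>0$ and $0<v\le1$.

(b) $|u^\gamma Q(u)^+/A-1|\le Mu^{-\rho}$ for $0<u<1$.

(c) $k\ge n^{\alpha_0}$, $k=O(n^\alpha)$ and $k_1=O(n^{\alpha_1})$, where $\alpha_0>0$, $\alpha<-2\tau/(1-2\tau)$ and $\alpha_1<-2\rho/(1-2\rho)$. Moreover $p=O(1/n)$ and $\log d_n=o(\sqrt{k_1})$.

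Conditions (a) and (b) follow from the conditions with the same labels in Cai *et al.* (2015), after replacing $\beta$ by $\beta\wedge1$ and increasing $\rho$ arbitrarily little. We consider two cases.

*Case A*: $k=o(k_1)$ and $\sqrt{k/k_1}\,\log d_n\to r\in[0,\infty]$. We put $c=\infty$.

*Case B*: $k_1=\lceil ck\rceil$ for some $c\in(0,\infty)$.

In both cases the rate is $\kappa_n=\min(\sqrt k,\sqrt{k_1}/\log d_n)$, and the data are

$$\mathcal D_n=\{X_{n-k_1,n},\dots,X_{n,n};\ (X_{[i]},Y_{n-i+1,n}),\ i=1,\dots,k\}.$$

### 2.1. The lower bound

The function $R(\cdot,1)$ is concave with slope at most 1, and it increases to 1 by condition (a). Hence there is a unique distribution $H$ on $\mathbb R$ such that

$$R(u,v)=E\min(ue^Z,v),\qquad Z\sim H,\qquad Ee^Z\le1 .$$

Let $G$ be the distribution on $(-\infty,\infty]$ with $G(dz)=e^zH(dz)$ on $\mathbb R$ and the remaining mass at $\infty$. Write $\bar G(z)=G(z,\infty]$ and

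$$\mu=Ee^{\gamma Z},\qquad w(z)=e^{\gamma z}/\mu,\qquad \varphi=w-1+\gamma,\qquad z_c=-\log c .$$

We abbreviate $E\eta(Z)$ to $E\eta$. For $\eta\in L^2(H)$ define, with $0/0=0$,

$$D\eta(z)=\eta(z)-e^z\,\frac{E\{\eta\,1(Z>z\vee z_c)\}}{\bar G(z\vee z_c)} .$$

Let $\varpi(z)=\bar G(z)/\bar G(z-)$ for $z>z_c$ and $\varpi(z)=1$ otherwise. This weight matters only if $H$ has atoms. Define symmetric bilinear forms by

$$\Omega_0(\eta,\eta)=E\{\varpi(D\eta)^2\}-\frac{[E\{e^Z\,D\eta\,1(Z\le z_c)\}]^2}{\bar G(z_c)/c+E\{e^{2Z}1(Z\le z_c)\}},\tag{1}$$

where the fraction is absent in case A, and

$$\Omega(\eta,\eta)=\Omega_0(\eta,\eta)+\frac{\Omega_0(\eta,\psi)^2}{(1+\lambda)^2-\Omega_0(\psi,\psi)},\qquad \lambda=\frac{\sqrt{1+4I}-1}{2}.\tag{2}$$

Here $f$ is the density of $H$, $\psi=f'/f$ and $I=E\psi^2$. If $H$ has no absolutely continuous density with finite Fisher information, we put $I=\infty$ and $\Omega=\Omega_0$.

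In case A the bound is

$$\sigma_*^2=\frac{\sigma^2+\gamma^2r^2}{\max(1,r^2)},\qquad \sigma^2=\Omega(\varphi,\varphi),\tag{3}$$

read as $\gamma^2$ when $r=\infty$. In case B let $\eta_1(z)=(z_c-z)^+$ and $\eta_0=1-e^{-\eta_1}$. The bound is then

$$\sigma_*^2=\frac{c\gamma^2}{J_{11}-J_{01}^2/J_{00}},\qquad
J=\begin{pmatrix}c+E\eta_0&E\eta_1\\E\eta_1&c+E\eta_0+E\eta_1^2\end{pmatrix}-\big(\Omega(\eta_i,\eta_j)\big)_{i,j=0,1}.\tag{4}$$

Call a sequence of distributions $F_n$, with indices $\gamma_n$ and tail copulas $R_n$, *local* at $(\gamma,R)$ if conditions (a)–(c) hold with $\beta>\gamma$, $\tau$, $\rho$ and $M$ not depending on $n$, and

$$\gamma_n-\gamma=O(k_1^{-1/2}),\qquad \sup_x|R_n(x,1)-R(x,1)|=O(k^{-1/2}).$$

The constant sequence $F$ is local.

**Theorem 1.** Suppose that conditions (a)–(c) hold, in case A or B. Let $T_n>0$ be any estimator based on $\mathcal D_n$. For every bounded, continuous, even function $L\ge0$ that is non-decreasing on $[0,\infty)$,

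$$\sup_{\mathcal F}\ \liminf_{n\to\infty}\ \max_{(F_n)\in\mathcal F}E_{F_n}L\Big\{\kappa_n\log\frac{T_n}{\theta_p(F_n)}\Big\}\ \ge\ \int L\,dN(0,\sigma_*^2),$$

where $\mathcal F$ ranges over finite families of local sequences. If $\kappa_n\log\{T_n/\theta_p(F_n)\}$ has the same limit distribution along all local sequences, this limit is the convolution of $N(0,\sigma_*^2)$ with another distribution.

The proof uses only distributions under which $X$ is exactly Pareto. The second term in equation (2) is the cost of the freedom to transform $Y$.

### 2.2. An efficient estimator

We start from the weighted mean

$$\tilde\theta_p=\frac{d_n^{\hat\gamma}}{1-\hat\gamma}\,\frac1k\sum_{i=1}^k\Big(\frac ik\Big)^{\hat\gamma}X^+_{[i]}$$

and correct it by statistics that are asymptotically centred throughout the model. Put

$$\hat x_i=\log(k_1/k)-\hat\gamma^{-1}\log(X_i^+/X_{n-k_1,n}),$$

which estimates $\log(nU_i/k)$. For smooth, compactly supported functions $\omega$ on $(0,1)$, $\chi$ on $\mathbb R$ and $b$ on $(-\infty,\log c)$, let

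$$T(\omega,\chi)=\frac1k\sum_{i=1}^k\omega\Big(\frac ik\Big)\chi\Big(\log\frac ik-\hat x_{[i]}\Big),\qquad T(b)=\frac1k\sum_{i=1}^nb(\hat x_i)-\int b(x)e^x\,dx .$$

Their influence functions live on the following space. Let $\xi$ have Lebesgue measure on $(0,\infty)$ and, independently, let $Z^*\sim G$. Put $v=\xi e^{Z^*}$. Retain $(\xi,v)$ if $v\le1$, retain only $\xi$ if $v>1$ and $\xi\le c$, and discard the point otherwise. Call the resulting measure $\nu$, with inner product $\langle\cdot,\cdot\rangle$ on $L^2(\nu)$. Write $x=\log\xi$ and $z=\log(v/\xi)$. On $\{v\le1\}$, $\nu$ is a probability measure under which $v$ is uniform and $z\sim H$ is independent of $v$.

With $\mathcal A\omega(v)=\int_v^1\omega(s)s^{-1}ds$, define

$$K(\omega,\chi)=1(v\le1)\,[\omega(v)\{\chi(z)-E\chi\}+\mathcal A\omega(v)E\chi'],$$

$$K_0=1(v\le1)\{w(z)-1-\gamma\log v\}.$$

In case B we also put $\ell_0=1$, $\ell_1=1+x-\log c$ and $e_j=c^{-1}\ell_j1(\xi\le c)$, so that $\langle e_i,\ell_j\rangle=1(i=j)$.

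Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Call its rational translates and dilations *bumps*. List as $\Phi_1,\Phi_2,\dots$ all functions $K(\omega,\chi)$ and $b(x)$ in which $\chi$ and $b$ are bumps and $\omega$ is the derivative of a bump, with supports as above. By rescaling and repeating entries, arrange that in the $j$th entry $\omega$ vanishes on $(0,e^{-j})$, $\chi$ and $b$ vanish outside $[-j,j]$, and their derivatives of orders 0 to 4 are bounded by 1. Let $T^{(j)}$ be the statistic that corresponds to $\Phi_j$, and put

$$\begin{array}{llll}\text{case A:}&K=K_0,&\tilde\Phi_j=\Phi_j,&L_n=1;\\[2pt] \text{case B:}&K=-\gamma e_1,&\tilde\Phi_j=\Phi_j-\langle\Phi_j,\ell_0\rangle e_0-\langle\Phi_j,\ell_1\rangle e_1,&L_n=\log d_n.\end{array}$$

Choose integers $m\to\infty$ with $m^2=o(\log k)$ and, in case A, $m^2=o\{\log(k_1/k)\}$. Consider the ridge coefficients

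$$\pi=\big\{(\langle\tilde\Phi_i,\tilde\Phi_j\rangle)_{i,j\le m}+m^{-1}\mathrm{Id}\big\}^{-1}(\langle K,\tilde\Phi_j\rangle)_{j\le m}.$$

After multiplying out, each inner product is an explicit polynomial in $\gamma$, $1/\mu$ and expectations $E\zeta$ of smooth functions $\zeta$ that are known up to $\gamma$. To obtain $\hat\pi$, replace $\gamma$ by $\hat\gamma$ and every expectation $E\zeta$, including $\mu$, by $T\{\omega_0,\zeta\vartheta(\cdot/m^2)\}$. Here $\omega_0$ is a fixed smooth density with compact support in $(0,1)$. The estimator is

$$\theta_p^*=\tilde\theta_p\exp\Big(-L_n\sum_{j=1}^m\hat\pi_jT^{(j)}\Big).$$

For large $n$ it is a function of $\mathcal D_n$. We set it equal to 1 on the event, of vanishing probability, that it is undefined or zero.

**Theorem 2.** Under the conditions of theorem 1, along every local sequence,

$$\kappa_n\log\{\theta_p^*/\theta_p(F_n)\}\xrightarrow{d}N(0,\sigma_*^2).$$

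*Remark 1.* For a fixed distribution with real $X$, conditions (e) and (f) of Cai *et al.* (2015) make the ratio of the MES to $\theta_p$ equal to $1+o(k^{-1/2})$; see their Appendix A.6. Theorem 2 then holds for the MES itself.

*Remark 2.* As is usual for information bounds in extreme value theory, estimators are compared at the same $k$ and $k_1$. The results are asymptotic, and we make no claim about the behaviour of $\theta_p^*$ in small samples.

## 3. Comparison with the original estimator

When $r=0$, the limit of $\sqrt k\log(\hat\theta_p/\theta_p)$ in Cai *et al.* (2015) is a centred normal variable $\Theta$. In our notation,

$$\operatorname{var}(\Theta)=\frac{(1-\gamma)^2}{1-2\gamma}\{1+\operatorname{var}(w)\}+\gamma^2-1.\tag{5}$$

This is the regime in which their theorem performs best for a given $k$. Their conditions always allow $k_1\approx kn^\epsilon$ for small $\epsilon>0$, and this gives $r=0$ when $\log(1/p)=O(\log n)$. In case B their limit has variance $\gamma^2$.

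**Theorem 3.** Assume the conditions of theorem 1.

(i) In case A,

$$\sigma^2\le\operatorname{var}(w)+2\gamma^2<\frac{1-2\gamma}{(1-\gamma)^2}\operatorname{var}(\Theta).$$

Over the tail copulas allowed by condition (a), the ratio $\sigma^2/\operatorname{var}(\Theta)$ has minimum 0 and supremum $(1-2\gamma)/(1-\gamma)^2$.

(ii) In case B, $\sigma_*^2\le\gamma^2$, with equality if and only if $R(c,1)=1$.

When $r=0$, the middle quantity in part (i) is the asymptotic variance of $\tilde\theta_p$, by lemma 5. Thus the weights $(i/k)^{\hat\gamma}$ alone improve on $\hat\theta_p$ for every $R$. At $\gamma=0.465$, the daily estimate for Morgan Stanley in Cai *et al.* (2015), the efficiency of $\hat\theta_p$ at $r=0$ is below 25%, whatever the dependence.

Table 1 evaluates the bound for their first two simulation models. The values of $\sigma^2$ come from numerical integration and are not used in any proof.

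**Table 1.** Asymptotic variances when $r=0$; the angle $t$ lies in $(0,\pi/2)$

| Model | $\gamma$ | $e^Z$ | Density of $t$ | $I$ | $\operatorname{var}(\Theta)$ | $\operatorname{var}(w)+2\gamma^2$ | $\sigma^2$ |
|---|---|---|---|---|---|---|---|
| Transformed Cauchy 1 | 2/5 | $\tan t$ | $\cos t$ | 4/5 | 1.38 | 0.56 | 0.054 |
| Student $t_3$ | 1/3 | $\tan^3t$ | $\frac32\cos^3t$ | 8/63 | 1.78 | 1.22 | 0.65 |

For the Cauchy model with $k_1=k$, formula (4) gives an efficiency of about 0.89, so there the possible gain is much smaller.

*Remark 3.* Theorem 1 of Cai *et al.* (2015) contains a covariance between $\Theta$ and the limit of the Hill estimator. That covariance belongs to $k=k_1$ and should be dropped in case A; see the end of Appendix A.6. For $r<\infty$, the variance to be compared with expression (3) is therefore $\{\operatorname{var}(\Theta)+\gamma^2r^2\}/\max(1,r^2)$.

## Appendix A: Proofs

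We first identify the scores and compute the projections that give $\sigma_*^2$. We then realize these scores by local sequences, which proves theorem 1. Finally we expand the estimator. The letters $C$ and $\epsilon$ denote positive constants that may change from line to line.

Let $\mathcal G$ consist of the functions $g(v)=v^{-1}\int_0^vg^\circ$, where $g^\circ\in L^2(0,1)$ and $\int g^\circ=0$. If $I=\infty$, let $\mathcal G=\{0\}$. By Hardy's inequality, $g^\circ\mapsto g$ and $\omega\mapsto\mathcal A\omega$ are bounded on $L^2(0,1)$. Put

$$S_g=1(v\le1)\{g^\circ(v)+g(v)\psi(z)\}.$$

Write $S_a$ for an element of $L^2(\nu)$ that equals $a(z)$ on $\{v\le1\}$ and has conditional mean 0 given $\xi$, for almost every $\xi\le c$. Let $\mathcal S$ be the space of all sums $S_a+S_g$.

Call such a sum *elementary* if $g\in C_c^\infty(0,1)$ and $S_a$ is the conditional mean of $a(Z^*)$ given the retained point, for a bounded $a$ on $(-\infty,\infty]$ with $\int a\,dG=0$.

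**Lemma 1.** Each $S_g$ has conditional mean 0 given $\xi$, for almost all $\xi>0$. The space $\mathcal S$ is the orthogonal complement of $\{\Phi_j:j\ge1\}$.

**Lemma 2.** Elementary scores are dense in $\mathcal S$. If $\Psi\in L^2(\nu)$ and $\eta\in L^2(H)$ satisfy $\langle\Psi,S_a+S_g\rangle=E(a\eta)$ throughout $\mathcal S$, then the projection of $\Psi$ on $\mathcal S$ has squared norm $\Omega(\eta,\eta)$.

### A.1. Proof of lemma 1

For $b\in C_c^\infty(\mathbb R)$ let $B(v)=Eb(\log v-Z)$. If $I<\infty$, integration by parts gives $E\{\psi(Z)b(\log v-Z)\}=vB'(v)$. Hence $\langle S_g,b\rangle=\int_0^1(vgB)'dv=0$, which is the first assertion.

The closed span of the $\Phi_j$ contains all square integrable functions of $\xi$ supported in $(0,c]$. It also contains $K(\omega,\chi)$ for all $\chi\in C_c^1$ and all $\omega\in L^2$ with $\int\omega=0$. Orthogonality to the first family is the condition on the conditional mean.

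For the second family, take $S\in L^2(\nu)$. On $\{v\le1\}$ put $s(v)=ES(v,Z)$, $\tilde S=S-s$ and $g_0(v)=v^{-1}\int_0^vs$. Since $\int s\,\mathcal A\omega=\int\omega g_0$,

$$\langle S,K(\omega,\chi)\rangle=E\Big\{\chi(Z)\int\omega(v)\tilde S(v,Z)\,dv\Big\}+E\chi'\int\omega g_0.\tag{6}$$

Suppose that this always vanishes. Recall that $I<\infty$ if and only if $|E\chi'|\le C(E\chi^2)^{1/2}$ on $C_c^1$ (Huber, 1981, chapter 4).

If $I=\infty$, it follows that $\int\omega g_0=0$ for all centred $\omega$. Then $g_0$ and $s$ are constant, and equation (6) shows that $\tilde S$ depends on $z$ alone.

If $I<\infty$, then $E\chi'=-E(\chi\psi)$, so $\tilde S-g_0\psi$ depends on $z$ alone. Taking $g^\circ=s-\int s$ gives $S=a(z)+S_g$ on $\{v\le1\}$.

Conversely, expression (6) vanishes for every $S$ of this form. $\square$

### A.2. Proof of lemma 2

We use the martingale representation for one random time (Chou and Meyer, 1975; Efron and Johnstone, 1990). Let

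$$\mathbb M(t)=1(Z^*\le t)-\int_{(-\infty,t]}1(Z^*\ge z)\,G(dz)/\bar G(z-).$$

Every centred, square integrable function of $Z^*$ censored at $t$ equals $\int_{(-\infty,t]}h\,d\mathbb M$ for a deterministic $h$. Its variance is $\int_{(-\infty,t]}h^2\,\bar G(z)/\bar G(z-)\,dG$.

Given $\xi\le c$, the score $S_a$ is such a function with $t=-\log\xi\ge z_c$. These functions form a martingale in $t$, so $h$ does not depend on $\xi$. Put $A_0=E\{ae^Z1(Z\le z_c)\}$. On $\{Z^*>z_c\}$ we have $S_a=-A_0/\bar G(z_c)+\int_{(z_c,t]}h\,d\mathbb M$. Integration over $\xi$ gives

$$\|S_a\|^2=E\{a^21(Z\le z_c)\}+cA_0^2/\bar G(z_c)+E\{\varpi h^21(Z>z_c)\}.\tag{7}$$

In case A only the last term is present. If $\bar G(z_c)=0$, the middle term is replaced by the constraint $A_0=0$.

Thus $S_a$ is parameterized by $a$ below $z_c$ and $h$ above $z_c$. Take both bounded, with $h$ supported in a bounded set on which $\bar G$ is bounded away from 0. Such choices are dense for the norm (7) and give elementary scores. Centred functions $g^\circ\in C_c^\infty(0,1)$ are dense too. This proves the first assertion.

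For these choices, Fubini's theorem gives

$$E(a\eta)=E\{a\,D\eta\,1(Z\le z_c)\}+E\{\varpi h\,D\eta\,1(Z>z_c)\}.$$

Inverting the rank 1 term in equation (7) yields

$$\sup_a\{E(a\eta)\}^2/\|S_a\|^2=\Omega_0(\eta,\eta).\tag{8}$$

As $\|S_a\|^2\ge Ea^2$, we have $\Omega_0(\eta,\eta)\le E\eta^2$. This completes the proof when $I=\infty$.

Let $I<\infty$, so that $\lambda(1+\lambda)=I$. Take $g_*=1-v^\lambda$, for which $g_*^\circ=1-(1+\lambda)v^\lambda$. For $g\in\mathcal G$ we have $\int g^\circ v^\lambda=-\lambda\int gv^\lambda$, and therefore

$$\langle S_g,S_{g_*}\rangle=\int g^\circ g_*^\circ+I\int gg_*=I\int g .$$

In particular $\|S_{g_*}\|=\lambda$. The Cauchy–Schwarz inequality gives $\|S_g\|\ge(1+\lambda)|\int g|$, with equality for multiples of $g_*$. Since $\langle S_a,S_g\rangle=E(a\psi)\int g$,

$$\min_g\|S_a+S_g\|^2=\|S_a\|^2-\{E(a\psi)\}^2/(1+\lambda)^2.$$

This is a rank 1 perturbation of the form in equation (8). It is positive definite because $(1+\lambda)^2-\Omega_0(\psi,\psi)\ge(1+\lambda)^2-I=1+\lambda$. The Sherman–Morrison formula gives equation (2). $\square$

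We apply lemma 2 twice. Write $\Pi$ for orthogonal projection. First, $\langle K_0,S_a\rangle=E(a\varphi)$. Also $\langle K_0,S_g\rangle=0$, because $E(w\psi)=-\gamma$ and $-\int g^\circ\log v=\int g$. In case A, therefore,

$$\|\Pi_{\mathcal S}K_0\|^2=\sigma^2.\tag{9}$$

Second, consider case B. The integrals of $\ell_0$, $\ell_1$ and $\ell_1^2$ over $v\in(ce^z,1]$ are $\eta_0(z)$, $\eta_1(z)$ and $\eta_0(z)+\eta_1^2(z)$. By the conditions on conditional means, $\langle\ell_j,S_a+S_g\rangle=E(a\eta_j)$. Hence $J$ is the Gram matrix of the functions $\ell_j-\Pi_{\mathcal S}\ell_j$.

Let $\mathcal T=\mathcal S+\operatorname{span}(\ell_0,\ell_1)$. The $e_j$ are orthogonal to $\mathcal S$ and dual to the $\ell_j$. So $J$ is invertible and

$$c\gamma^2\|\Pi_{\mathcal T}e_1\|^2=\sigma_*^2.\tag{10}$$

Moreover $\langle S,\tilde\Phi_j\rangle=\langle S-\langle S,e_0\rangle\ell_0-\langle S,e_1\rangle\ell_1,\Phi_j\rangle$. By lemma 1, $\mathcal T$ is the orthogonal complement of the $\tilde\Phi_j$.

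**Lemma 3.** Let $\iota=\min(-\tau,-\rho)$. Under conditions (a) and (b), $H(|Z|>t)\le Ce^{-\epsilon t}$, $G(-\infty,z]\le Ce^{(1-\tau)z}$, and

$$E\{U^{-\gamma}1(V\le v)\}=\frac{\mu v^{1-\gamma}}{1-\gamma}\{1+O(v^\iota)\},\qquad E\{|X^+/A-U^{-\gamma}|1(V\le v)\}=O(v^{1-\gamma+\iota}).$$

In particular $\theta_p=A\mu(1-\gamma)^{-1}p^{-\gamma}\{1+O(p^\iota)\}$. The bounds are uniform along local sequences.

### A.3. Proof of lemma 3

Condition (a) with $u=1$ gives $E(1-se^Z)^+=1-R(s,1)\le Ms^\tau$ for $s\ge1$. Together with $Ee^Z\le1$, this gives the tail bounds. It also bounds $\mu$ away from 0.

For the first expectation, insert condition (a) into $\gamma\int_0^\infty P(U\le u,V\le v)u^{-\gamma-1}du$ and use $\beta>\gamma$.

The second expectation is at most $ME\{U^{\iota-\gamma}1(V\le v)\}$. The part with $U\le v$ has the stated order. So has the rest, because condition (a) gives $P(U>sv,V\le v)\le2Mvs^\tau$ for $s\ge1$, and $\iota-\gamma<-\tau$. $\square$

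### A.4. Proof of theorem 1

*Construction.* Fix an elementary score $S=S_a+S_g$ and real numbers $s_0,s_1$. Put $\varepsilon=k^{-1/2}$, $\delta_j=s_jk_1^{-1/2}$, $k'=k+k^{3/4}$ and $k_1'=k_1+k_1^{3/4}$.

Let $U_0$ have distribution function $\min(1,B_nu^{1+\delta_1})$, where $B_n=e^{\delta_0}(n/k_1)^{\delta_1}$. Independently, let $Z^*\sim(1+\varepsilon a)G$ and $W=e^{Z^*}$. Set $X=U_0^{-\gamma}$. If $W=\infty$, set $Y=-U_0$. Otherwise set $Y=e^{-t}$, where

$$t+\varepsilon g(e^t)=\log(nU_0W/k')$$

and $g$ is extended by 0. For large $n$ this defines a distribution $F_n$ with continuous margins.

*The sequence is local.* The variable $X$ is Pareto with index $\gamma_n=\gamma/(1+\delta_1)$, and $U=B_nU_0^{1+\delta_1}$. On $\{W<\infty\}$, $Y$ is a decreasing function of $UW_n$, where $W_n=W^{1+\delta_1}E(W^{-1-\delta_1})$. Note that $E(1/W_n)=1$. Put $R_n(u,y)=E\min(u,y/W_n)$. Then $P(U\le u,UW_n\le y)=R_n(u\wedge1,y)$.

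Choose $\tau'\in(\tau,0)$ so that condition (c) still holds. By lemma 3, $P(W_n\le y)\le Cy^{1-\tau'}$, and hence $R_n(1,y)=y+O(y^{1-\tau'})$. For small $v$, the solution of $R_n(1,y)=v$ is thus $y=v\{1+O(v^{-\tau'})\}$. For $u\le1$, homogeneity gives

$$0\le R_n(u,y)-R_n(u,v)\le(y/v-1)(u\wedge v).$$

For $u>1$ we have $0\le v-R_n(u,v)\le v-R_n(1,v)$. These bounds give condition (a) with $\tau'$ and $\beta=1$; for $v$ bounded away from 0 it is trivial.

Finally $E|1/W_n-1/W|=O(\varepsilon)$ by the tail bound on $G$, and $a$ is bounded. So $\sup_x|R_n(x,1)-R(x,1)|=O(\varepsilon)$.

*The parameter.* Under $F_n$, the constant $\mu$ becomes

$$\mu_n=E(W^{\gamma-1-\delta_1})\{E(W^{-1-\delta_1})\}^{\gamma_n-1}.$$

Thus $\log(\mu_n/\mu)=\varepsilon E(a\varphi)+O(\varepsilon^2+|\delta_1|)$. Let $F_n^0$ be the distribution with $a$, $g$, $s_0$ and $s_1$ all zero. Lemma 3 gives

$$\log\frac{\theta_p(F_n)}{\theta_p(F_n^0)}=\varepsilon\langle K_0,S\rangle-\gamma_n\delta_1\log\frac{k_1}{np}+O(k_1^{-1/2})+o(k^{-1/2}).$$

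After multiplication by $\kappa_n$, this converges to

$$\frac{\langle K_0,S\rangle-\gamma rs_1}{\max(1,r)}\tag{11}$$

in case A with $r<\infty$. It converges to $-\gamma s_1$ when $r=\infty$ and in case B.

*Local asymptotic normality.* Record $(X,Y)$ if $t\le0$, record only $X$ if this fails and $U_0\le k_1'/n$, and otherwise record nothing. Let $\mathcal O_n$ be the event that something is recorded. Its probability is $O(k_1/n)$.

Put $\xi=nU_0/k'$ and $z=t-\log\xi$. The conditional law given $\xi$, multiplied by Lebesgue measure in $\xi$, has on $\{t\le0\}$ the density

$$e^{t+\varepsilon g}f(z+\varepsilon g)\{1+\varepsilon a(z+\varepsilon g)\}\{1+\varepsilon e^tg'(e^t)\},\qquad g=g(e^t),$$

in the co-ordinates $(t,z)$, if $I<\infty$. On the censored part, and everywhere if $g=0$, its density relative to $\varepsilon=0$ is exactly $1+\varepsilon S_a$. When $I<\infty$, translations of $\sqrt f$ are differentiable in $L^2$ and translations of $a\sqrt f$ are continuous in $L^2$. In either case the family is therefore differentiable in quadratic mean, with score $S$.

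For $n^{-2}\le u\le1-Ck_1^{-1/2}\log n$, the square root of the density of $U_0$ is

$$1+\tfrac12[\delta_0+\delta_1\{1+\log(nu/k_1)\}]+O(k_1^{-1}\log^2n).$$

The part of $\mathcal O_n$ outside this range has probability $O\{n^{-2}+k_1^{-1/2}(k/n)^{1-\tau}\log n\}=o(1/n)$ under both distributions. Let $p_n$ and $p_n^0$ be the densities of one record, and put

$$t_n=1_{\mathcal O_n}[\varepsilon S+\delta_0+\delta_1\{1+\log(nU_0/k_1)\}].$$

Multiplying the two expansions gives

$$n\int_{\mathcal O_n}\big(\sqrt{p_n}-\sqrt{p_n^0}-\tfrac12t_n\sqrt{p_n^0}\big)^2\to0.$$

The variables $t_n$ satisfy Lindeberg's condition, and

$$nEt_n^2\to\begin{cases}\|S\|^2+s_0^2+s_1^2&\text{in case A},\\ \|S+c^{-1/2}(s_0\ell_0+s_1\ell_1)\|^2&\text{in case B}.\end{cases}$$

In case A we used that $S$ has conditional mean 0 given $\xi$, and that the records with $U_0>k_1'/n$ contribute $O\{(k/k_1)^{1-\tau}\}$ to the terms in $\delta_0$ and $\delta_1$.

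Since $P(\mathcal O_n)\to0$, the Cauchy–Schwarz inequality shows that $Et_n$ and the change in $P(\mathcal O_n)$ are $o(n^{-1/2})$. So we may centre $t_n$ and include the empty record in the integral. Le Cam's second lemma (Bickel *et al.*, 1993, appendix A.9) shows that the log-likelihood ratio of the $n$ records is

$$\sum_i(t_{n,i}-Et_n)-\tfrac12nEt_n^2+o_P(1).$$

Hence the experiments are locally asymptotically normal. By lemma 2 they are indexed by a dense subspace of $\mathcal S\oplus\mathbb R^2$ in case A, and of $\mathcal T$ in case B.

*Conclusion.* Under $F_n^0$, with probability tending to 1, more than $k$ observations have $t\le0$ and more than $k_1$ have $U_0\le k_1'/n$. The records then determine $\mathcal D_n$. By contiguity the same holds under $F_n$.

For a locally asymptotically normal experiment and a parameter whose rescaled increments converge to a continuous linear functional, the convolution and local minimax theorems hold with variance equal to the squared norm of that functional (van der Vaart and Wellner, 1996, theorems 3.11.2 and 3.11.5). In case A this squared norm is $\sigma_*^2$, by expressions (9) and (11). In case B the functional is $-\gamma\sqrt c\,\langle e_1,\cdot\rangle$, and equation (10) applies. $\square$

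We turn to theorem 2 and fix a local sequence. Put $\xi_i=nU_i/k$, $x_i=\log\xi_i$ and $v_i=nV_i/k$, and let $q_i$ be the rank of $V_i$. Let $\nu_n$ be $n/k$ times the law of $(\xi_1,v_1)$, and write

$$\mathbb W_n\Psi=k^{-1/2}\sum_i\{\Psi(\xi_i,v_i)-E\Psi(\xi_i,v_i)\},\qquad\alpha_n(y)=\mathbb W_n1(v\le y).$$

Then $q_i/k=v_i+k^{-1/2}\alpha_n(v_i)$. The uniform tail empirical process $\alpha_n$ is asymptotically equicontinuous, and $\sup_{y\le2}y^{-1/4}|\alpha_n(y)|=O_P(1)$ (Cai *et al.*, 2015, lemmas 1 and 2).

For $v\le2$ and $\xi\le\infty$, the rectangle $\mathcal R=(0,\xi]\times(0,v]$ satisfies

$$|\nu_n(\mathcal R)-R_n(\xi,v)|\le Ck^{-1/2}n^{-\epsilon},\qquad|\nu_n(\mathcal R)-R(\xi,v)|\le\min(\xi,Ck^{-1/2}).\tag{12}$$

Write $o_*$ for a term that tends to 0 in probability even after multiplication by $e^{Cm^2}$, for every $C$. Thus $n^{-\epsilon}=o_*$ and, in case A, $(k/k_1)^\epsilon=o_*$.

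**Lemma 4.** Uniformly in $j\le m$, $\sqrt k\,T^{(j)}=\mathbb W_n\tilde\Phi_j+o_*$. Also $T(\omega_0,\chi)=E\chi+o_*$, uniformly over any $O(m^2)$ deterministic functions $\chi$ that are supported in $[-2m^2,2m^2]$ and whose derivatives of orders 0 to 3 are bounded by $e^{Cm^2}$.

**Lemma 5.** $\log(\tilde\theta_p/\theta_p)=(\hat\gamma-\gamma_n)\log d_n+k^{-1/2}\mathbb W_nK_0+O_P(k_1^{-1/2})+o_P(k^{-1/2})$.

### A.5. Proofs of lemmas 4 and 5

*The margin of $X$.* Put $y_i=\log(nU_i/k_1)$ and $N=\#\{i:y_i\le0\}$. The Bahadur representation for uniform order statistics gives

$$\log(nU_{k_1+1,n}/k_1)=1-N/k_1+O_P(k_1^{-3/4}).$$

The sum of the $k_1$ smallest $y_i$ differs from the sum of the negative $y_i$ by $O_P(1)$. With conditions (b) and (c), it follows that

$$\sqrt{k_1}\,(\hat\gamma/\gamma_n-1)=-k_1^{-1/2}\sum_i(1+y_i)1(y_i\le0)+O_P(n^{-\epsilon}).\tag{13}$$

Let $\Delta_0=-\sqrt k\log(nU_{k_1+1,n}/k_1)$ and $\Delta_1=\sqrt k(\gamma_n/\hat\gamma-1)$. By condition (b), uniformly for $|x_i|\le3m^2$,

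$$\sqrt k(\hat x_i-x_i)=\Delta_0+y_i\Delta_1+o_*.\tag{14}$$

In case A the right-hand side is $o_*$. In case B, $\Delta_j=\mathbb W_ne_j+o_*$. The map from $x_i$ to $\hat x_i$ is monotone. So, with probability tending to 1, observations with $|x_i|>3m^2$ enter none of the statistics in lemma 4.

*Proof of lemma 4.* Taylor's formula and equation (14) give

$$\sqrt k\,T(b)=\mathbb W_nb+\int b'(x)[\Delta_0+\{x-\log(k_1/k)\}\Delta_1]e^xdx+o_*.$$

The integral is $o_*$ in case A. In case B, integration by parts turns it into $-\langle b,\ell_0\rangle\Delta_0-\langle b,\ell_1\rangle\Delta_1+o_*$, as required.

Next let $\Psi(x,v)=\omega(v)\chi(\log v-x)$, so that $T(\omega,\chi)=k^{-1}\sum_i\Psi(\hat x_i,q_i/k)$. Only the $O_P(k)$ observations with $v_i\le2$ matter. Expand around $(x_i,v_i)$. After multiplication by $\sqrt k$ the second-order remainder is $o_*$, and three terms remain.

The first term is $\mathbb W_n\Psi+\sqrt k\int\Psi\,d\nu_n$. By integration by parts and inequalities (12), it equals $\mathbb W_n\Psi+\sqrt k\int\omega\int\chi\,dH_n+o_*$, where $H_n$ corresponds to $R_n$.

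The second term is $k^{-1}\sum_i\partial_v\Psi(x_i,v_i)\alpha_n(v_i)$. Its difference from $\int\partial_v\Psi\,\alpha_n\,d\nu_n$ is a double sum over pairs of observations. The off-diagonal part is a degenerate $U$-statistic with variance $O(\|\partial_v\Psi\|_\infty^2/k)$. The diagonal has expected absolute value $O(\|\partial_v\Psi\|_\infty k^{-1/2})$. So the difference is $o_*$.

The integral $\int\partial_v\Psi\,\alpha_n\,d\nu_n$ is $\mathbb W_n$ applied to the function $y\mapsto\int\partial_v\Psi\,1(v\ge y)\,d\nu_n$, which vanishes for $y>1$. By inequalities (12), this function is uniformly within $o_*$ of

$$\int_y^1\{\omega'(s)E\chi+s^{-1}\omega(s)E\chi'\}\,ds=-\omega(y)E\chi+\mathcal A\omega(y)E\chi'.$$

Hence the random parts of the first two terms add up to $\mathbb W_nK(\omega,\chi)+o_*$.

The third term comes from equation (14). It is $o_*$ in case A and $O_P(e^{Cm^2})$ in case B. If $\int\omega=0$, in case B it equals $-\Delta_1E\chi'\int\omega\log v+o_*$. For such $\omega$,

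$$\langle K(\omega,\chi),\ell_0\rangle=0,\qquad\langle K(\omega,\chi),\ell_1\rangle=E\chi'\int\omega\log v.$$

This proves the first assertion. The second follows on taking $\omega=\omega_0$ and dividing by $\sqrt k$, because inequalities (12) give $\int\chi\,dH_n=E\chi+o_*$. $\square$

*Proof of lemma 5.* The derivative of $v^s$ in $s$ is bounded for $v\le1$ and $s$ near $\gamma$. By lemma 3, replacing $\hat\gamma$ by $\gamma_n$ outside the factor $d_n^{\hat\gamma}$ causes a relative error $O_P(k_1^{-1/2})$. Replacing $X_i^+$ by $AU_i^{-\gamma_n}$ causes a relative error $o_P(k^{-1/2})$. With $w_i=(v_i/\xi_i)^{\gamma_n}/\mu_n$, it remains to show that

$$\sqrt k\Big\{\frac1k\sum_iw_i\Big(\frac{q_i}{kv_i}\Big)^{\gamma_n}1(q_i\le k)-1\Big\}=\mathbb W_nK_0+o_P(1).\tag{15}$$

Fix $s\in(2,1/\gamma)$. Uniformly for $y\le2$,

$$\frac nkE\{w_11(v_1\le y)\}=y\{1+o(k^{-1/2})\},\qquad\frac nkE\{w_1^s1(v_1\le y)\}\le Cy.\tag{16}$$

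The first relation follows from lemma 3 by integration by parts. The second holds because the integral of $\xi^{-s\gamma_n}$ over a set of $\nu_n$-measure $y$ is at most $\int_0^y\xi^{-s\gamma_n}d\xi$.

The condition $q_i\le k$ means that $v_i\le v_{k,n}=1-k^{-1/2}\alpha_n(1)+o_P(k^{-1/2})$. For fixed $t$, relations (16) and Chebyshev's inequality give

$$k^{-1/2}\sum_iw_i\{1(v_i\le1+tk^{-1/2})-1(v_i\le1)\}\xrightarrow{P}t.$$

By monotonicity the convergence is locally uniform in $t$. The random threshold therefore contributes $-\alpha_n(1)+o_P(1)$.

On $\{v_i>\delta\}$, linearize the factor $\{q_i/(kv_i)\}^{\gamma_n}$. By relations (16), the measure with mass $w_i/k$ at $v_i$ converges to Lebesgue measure on $[0,2]$. By equicontinuity of $\alpha_n$, the contribution is $\gamma\int_\delta^1\alpha_n(y)y^{-1}dy+o_P(1)$.

On $\{v_i\le\delta\}$, use $|(1+t)^{\gamma_n}-1|\le|t|$ for $t\ge-1$. The contribution is at most

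$$O_P(1)\,k^{-1}\sum_iw_iv_i^{-3/4}1(v_i\le\delta)=O_P(\delta^{1/4}).$$

Let $\delta\downarrow0$. The left-hand side of equation (15) becomes

$$\mathbb W_n\{w1(v\le1)\}-\alpha_n(1)+\gamma\int_0^1\alpha_n(y)y^{-1}dy+o_P(1),$$

where the moment bound in relations (16) allowed us to replace $(\gamma_n,\mu_n)$ by $(\gamma,\mu)$. This is $\mathbb W_nK_0+o_P(1)$. $\square$

### A.6. Proof of theorem 2

The functions $\zeta$ used in $\hat\pi$, and their first three derivatives, are bounded by $e^{Cm}(1+e^{z/2})$. By lemma 3 and $Ee^Z\le1$, truncation by $\vartheta(\cdot/m^2)$ changes $E\zeta$ by $O(e^{-\epsilon m^2})$. Replacing $\gamma$ by $\hat\gamma$ in a truncated function causes an error $o_*$. So, by lemma 4, all inner products are estimated with error $O_P(e^{-\epsilon m^2})$.

The inverse matrix in $\pi$ has norm at most $m$. Hence $|\hat\pi-\pi|=O_P(e^{-\epsilon m^2})$, while $\max_j\sqrt k|T^{(j)}|=O_P(e^{Cm})$. With $\Psi_m=\sum_{j\le m}\pi_j\tilde\Phi_j$, we obtain

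$$\sqrt k\sum_j\hat\pi_jT^{(j)}=\mathbb W_n\Psi_m+o_P(1).\tag{17}$$

The vector $\pi$ minimizes $\|K-\sum_j\pi_j\tilde\Phi_j\|^2+|\pi|^2/m$. Thus $|\pi|^2\le m\|K\|^2$. Comparison with any fixed finite combination shows that $\|K-\Psi_m\|$ tends to the distance from $K$ to the closed span of the $\tilde\Phi_j$. By Pythagoras's theorem, $K-\Psi_m$ converges in $L^2(\nu)$ to $K_*$, where $K_*=\Pi_{\mathcal S}K$ in case A and $K_*=\Pi_{\mathcal T}K$ in case B.

For fixed $l$, the Lindeberg theorem with relations (12) and (16) gives $\mathbb W_n(K-\Psi_l)\xrightarrow{d}N(0,\|K-\Psi_l\|^2)$.

Next, $\int\tilde\Phi_i\tilde\Phi_j\,d\nu_n=\langle\tilde\Phi_i,\tilde\Phi_j\rangle+o_*$, uniformly in $i,j\le m$. Indeed, terms that depend on $\xi$ alone are integrated exactly. The other terms are supported in $\{v\le1\}$ and are handled by integration by parts and inequalities (12); the bound by $\xi$ absorbs the logarithm in $e_1$. Consequently

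$$\operatorname{var}\{\mathbb W_n(\Psi_m-\Psi_l)\}\le\|\Psi_m-\Psi_l\|^2+o(1).$$

Letting $n\to\infty$ and then $l\to\infty$ gives $\mathbb W_n(K-\Psi_m)\xrightarrow{d}N(0,\|K_*\|^2)$.

In case B, lemma 5 and equations (13) and (17) give

$$\kappa_n\log(\theta_p^*/\theta_p)=\sqrt c\,\mathbb W_n(K-\Psi_m)+o_P(1),$$

and equation (10) completes the proof. In case A they give

$$\kappa_n\log(\theta_p^*/\theta_p)=\frac{\kappa_n}{\sqrt k}\mathbb W_n(K-\Psi_m)+\frac{\kappa_n\log d_n}{\sqrt{k_1}}\sqrt{k_1}(\hat\gamma-\gamma_n)+o_P(1).$$

For fixed $l$, the sum in equation (13) and $\mathbb W_n(K-\Psi_l)$ are jointly asymptotically normal. The function $K-\Psi_l$ vanishes outside an event $\mathcal E_n$ of probability $O(k/n)=o(k_1/n)$. Their squared covariance is thus at most

$$C\,\frac n{k_1}E\{(1+y_1)^21(y_1\le0)1_{\mathcal E_n}\}\to0.$$

The two terms are asymptotically independent, and equation (9) gives the variance (3). $\square$

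For remark 3, repeat the proof of lemma 5 without the weights. This gives the same expansion for $\hat\theta_p$, with $K_0$ replaced by $(1-\gamma)(\xi^{-\gamma}/\mu-1)1(v\le1)$. That function has squared norm $\operatorname{var}(\Theta)$ and vanishes for $v>1$, so the last covariance bound applies to it.

### A.7. Proof of theorem 3

(i) By equation (9), $\sigma^2\le\|K_0\|^2=\operatorname{var}(w)+2\gamma^2$. By equation (5),

$$\frac{1-2\gamma}{(1-\gamma)^2}\operatorname{var}(\Theta)=\operatorname{var}(w)+\frac{2\gamma^2}{1-\gamma},$$

which proves the inequalities. If $H$ is the point mass at 0, then $\varpi(0)=0$ and $I=\infty$, so $\sigma^2=0$.

For the supremum, let $H$ be uniform on $[-s-l,-s]$ with $s,l>0$. The construction in Appendix A.4 gives a distribution with this $H$ that satisfies condition (a). Here $I=\infty$ and $\varpi=1$. As $s\to\infty$, the law of $w(Z)$ is unchanged, $\bar G\to1$ and $D\varphi-\varphi\to0$ uniformly on the support of $H$. Hence $\sigma^2\to\operatorname{var}(w)+\gamma^2$. Letting $l\to\infty$ makes $\operatorname{var}(w)\to\infty$, and the ratio tends to $(1-2\gamma)/(1-\gamma)^2$.

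(ii) Since $\|e_1\|^2=1/c$, equation (10) gives $\sigma_*^2\le\gamma^2$, with equality if and only if $e_1\in\mathcal T$. Note that $R(c,1)=1$ if and only if $H(Z<z_c)=0$. In that case $\nu(\xi>c)=0$, so $e_1=\ell_1/c\in\mathcal T$.

Conversely, let $e_1\in\mathcal T$. Taking inner products with $e_0$ and $e_1$ shows that $\ell_1-ce_1=\ell_11(\xi>c)$ belongs to $\mathcal S$. So there is a $g\in\mathcal G$ such that, for $H$-almost every $z<z_c$, the function

$$v\mapsto(1+\log v+z_c-z)\,1(v>e^{z-z_c})$$

lies in the span of $1$, $g^\circ$ and $g$ in $L^2(0,1)$. This function has a jump at $e^{z-z_c}$.

Suppose that $H(Z<z_c)>0$. If $I=\infty$, the span contains only constants, which is a contradiction. If $I<\infty$, then $H$ has no atoms. Four different values of $z$ then give four linearly independent functions in a space of dimension at most 3, again a contradiction. $\square$
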